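# A Square Law for the Gap: Standard Rademacher Complexity Controls Robust, Online and Private Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free bounds on adversarial Rademacher complexity have been derived one network class at a time and then set beside the corresponding standard bounds. This paper compares the two complexities themselves. Consider any model whose first layer is a linear map constrained in spectral, Frobenius or $(2,1)$-norm. The later layers and the loss are arbitrary, and need not be continuous. Under every $\ell_p$ attack, we bound its adversarial Rademacher complexity on $n$ points by its dimension-free standard Rademacher complexity on $\min\{n,\sqrt n\,\tilde B/\tilde\varepsilon\}$ points, at the cost of a factor $O(\ln^4 n)$ and a tripled input radius. Here $\tilde\varepsilon$ and $\tilde B$ are the Euclidean magnitudes of the perturbations and of the adversarial examples. Robustness therefore at most squares the sample complexity of uniform convergence.

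The proof shows that small standard complexity forces every function in the class through a low-dimensional linear bottleneck. This also yields a data-independent cover, so the same square law holds for online learning and for learning with pure differential privacy. Matching lower bounds show that the square is necessary in all three settings.

## 1 Introduction

Networks that fit adversarial examples on the training set often fail on adversarial examples at test time. Khim and Loh (2018) and Yin et al. (2019) bounded this robust generalization gap by the *adversarial Rademacher complexity* (ARC).

Xiao, Sun, Long and Su (2024) showed that, for networks with bounded entrywise $\ell_1$-norms, ARC obeys the same upper bound as the standard complexity in Bartlett et al. (2017). They took this as evidence that the two complexities are close. Their tool is the *uniform cover*, a single cover that serves all inputs.

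That work leaves two questions. First, agreement between two upper bounds for one class does not compare the underlying quantities. Does standard generalization itself imply robust generalization, and at what price? Second, the uniform covering number dominates the ordinary one. Is there an inequality in the other direction? Earlier approaches fall into three types.

| Type | Works | Any architecture | No polynomial factor in width or dimension | Bounds ARC |
|---|---|---|---|---|
| I | Awasthi et al. (2020); Xiao et al. (2026) | No | No | Yes |
| I | Xiao et al. (2024) | No | Yes | Yes |
| II | Mustafa et al. (2022) | Yes | No | Yes |
| III | Montasser (2026); Hanneke and Shaeiri (2026) | Yes | In terms of VC dimension | No |
| | **This paper** | Yes, after a linear layer | Yes | Yes |

**Type (I): One Class at a Time.** These analyses cover the weights of a given architecture. A different norm or architecture requires a new proof.

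**Type (II): Covering the Attack.** Discretizing the perturbation set reduces ARC to a standard covering number. This needs Lipschitz continuity and costs a factor $\sqrt d$ in dimension $d$.

**Type (III): Changing the Learner.** Improper learners achieve the standard VC rates for the robust risk. They do not bound the generalization gap of the class. Indeed, robust empirical risk minimization can fail on a class of VC dimension one (Montasser et al., 2019).

The last example rules out a comparison for completely general classes. We show that a single linear layer removes the obstruction, and we determine the price up to logarithmic factors.

### 1.1 Main Result

Let $\mathcal H$ be a class of loss functions $h:\mathbb R^d\times\mathcal Y\to\mathbb R$, uniformly bounded on bounded sets of inputs. Norms are Euclidean or spectral unless marked otherwise. The letters $C,c$ denote positive absolute constants. With independent uniform signs $\sigma_i$, let

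$$
\mathcal R_n(\mathcal H;B)=\sup_{\|x_i\|\le B,\ y_i}\ \mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(x_i,y_i).
$$

The *sequential* complexity $\mathcal R_n^{\rm seq}$ is defined in the same way, except that $(x_i,y_i)$ may depend on $\sigma_1,\dots,\sigma_{i-1}$.

The perturbation set is $\mathcal B(x)=x+\Delta$, where $\Delta=\{\delta:\|\delta\|_p\le\varepsilon\}$ and $1\le p\le\infty$. Its Euclidean radius is $\tilde\varepsilon=\varepsilon\max\{1,d^{1/2-1/p}\}$, and $\tilde B=B+\tilde\varepsilon$. The adversarial class $\tilde{\mathcal H}$ consists of the functions $\tilde h(x,y)=\sup_{\delta\in\Delta}h(x+\delta,y)$.

Finally, prepend a linear layer of norm at most one:

$$
\mathcal H^+=\{(x,y)\mapsto h(Tx,y):\ h\in\mathcal H,\ T:\ell_2\to\mathbb R^d,\ \|T\|\le1\}.
$$

Suppose the model starts with a matrix $W_1$ that is constrained only through upper bounds on its spectral, Frobenius or Schatten norms, or on the Euclidean norms of its rows or their sum. Then $W_1T$ satisfies the same constraints. In this case **$\mathcal H^+$ is the same model**, with unrestricted input dimension.

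**Theorem 1.** *For every class $\mathcal H$, every $\ell_p$ attack and every $n$,*

$$
\mathcal R_n(\tilde{\mathcal H};B)\le C\ln^4(2n)\ \mathcal R_m(\mathcal H^+;3\tilde B),
\qquad
m=\min\Big\{n,\Big\lceil\sqrt n\,\tilde B/\tilde\varepsilon\Big\rceil\Big\}.
$$

Since $m\ge\sqrt n$, robustness at most squares the sample complexity. For $\tilde\varepsilon\le\tilde B/\sqrt n$, the sample size is not reduced at all.

**Dynamic Samples and Privacy.** A learner is *$\alpha$-private* if replacing one example changes the probability of any set of outputs by a factor of at most $e^\alpha$.

**Theorem 2.** *Let $\mathcal Y$ be finite and $\lambda=\ln(2n|\mathcal Y|)$.*

*(a) For every class and every $\ell_p$ attack, including $\varepsilon=0$,*
$$
\mathcal R_n^{\rm seq}(\tilde{\mathcal H};B)\le C\lambda^4\,\mathcal R_{\lceil\sqrt n\rceil}(\mathcal H^+;3\tilde B).
$$

*(b) Let $\mathcal H=\{(x,y)\mapsto\ell(f(x),y):f\in\mathcal F\}$ and $1/n\le\alpha\le1$. There is an $\alpha$-private learner with the following guarantee. Given $n$ i.i.d. examples from any distribution with $\|x\|\le B$, it outputs a predictor $\hat f$, not necessarily in $\mathcal F$, such that*
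$$
\mathbb E\,\ell(\hat f(x),y)-\inf_{f\in\mathcal F}\mathbb E\,\ell(f(x),y)\le C\lambda^6\,\mathcal R_{\lceil\sqrt{\alpha n}\rceil}(\mathcal H^+;3B).
$$

Sequential complexity controls online regret (Rakhlin et al., 2015). Without the linear layer both statements fail, already for thresholds on the line.

**Lower Bounds.** The sample sizes on the right-hand sides cannot be increased by more than logarithmic factors.

**Theorem 3.** *(a) Let $2\le p\le\infty$, let $C\le B/\tilde\varepsilon\le\sqrt n$, and let $m$ be as in Theorem 1. In some dimension there is a $[0,1]$-valued class such that*
$$
\mathcal R_j(\mathcal H^+;3\tilde B)\le C\ln^3(2jn)\sqrt{m/j}\ \text{ for all }j,
\qquad
\mathcal R_n(\tilde{\mathcal H};B)\ge c .
$$

*(b) For every $k$ there is a class of $[0,1]$-valued predictors, with binary labels and absolute loss, such that*
$$
\mathcal R_j(\mathcal H^+;3)\le C\ln^3(2jk)\sqrt{k/j}\ \text{ for all }j,
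\qquad
\mathcal R_n^{\rm seq}(\mathcal H;1)\ge\tfrac12\ \text{ for all }n\le k^2 .
$$
*If $\alpha n<k^2/8-1$, every $\alpha$-private learner for this class has expected excess risk above $1/8$ on some distribution with $\|x\|\le1$.*

### 1.2 Technical Overview

Call a direction *sensitive* if moving along it changes $h$ substantially somewhere. Given $k$ sensitive directions that are well spread, a linear layer can flip each of them independently. This makes the standard complexity on $k$ points large. A maximum-determinant argument turns this observation into a structure theorem. Up to an error of order $\mathcal R_k$, each $h$ depends only on $Wx$, where $W$ has $k$ rows and $\|W\|_F^2=O(k)$.

Inside this bottleneck, the adversary has only $e^{\tilde O(k)}$ distinguishable moves. Describing the function on all of them takes $\tilde O(k^2)$ bits. The image of an $\ell_p$ ball under $W$ also takes $\tilde O(k^2)$ bits. Finally, a Gaussian matrix reproduces $W$ on any given sample with probability $e^{-\tilde O(k^2)}$. This last step makes the cover independent of the data.

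## 2 Covering in Standard Settings and the Obstacles to a Comparison

### 2.1 Preliminaries

As usual, we ignore questions of measurability. An *$\eta$-cover on a finite set* approximates every function of the class within $\eta$ at every point of the set. Its *entropy* is the logarithm of its size. We write $d_H$ for Hausdorff distance.

For any class and any fixed radius,

$$
\mathcal R_k\le2\sqrt{m/k}\ \mathcal R_m\qquad(k\le m).\tag{1}
$$

To see this, repeat each of $k$ points $t=\lfloor m/k\rfloor$ times and fill the remaining positions arbitrarily. Condition on the signs of the $k$ block sums, breaking ties at random. The inequalities of Jensen and Khintchine give $m\mathcal R_m\ge\sqrt{t/2}\,k\mathcal R_k$.

### 2.2 Covering Bounds in Standard Settings

We use three known techniques. The versions stated here are proved in Appendix A.

**Step (I): Covering a Finite Domain.** The following is a form of the $L_\infty$ entropy bound of Rudelson and Vershynin (2006). It is important that $\ln M$ appears to the first power.

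**Lemma 4.** *Let $\mathcal G$ be a class on $M$ points whose Rademacher complexity is at most $r$ on every sample of size $k$, repetitions allowed. Then $\mathcal G$ has a cover by its own members with radius $Cr\ln(2k\ln(3M))$ and entropy at most $2k\ln(1+kM)$.*

**Step (II): Matrix Covering.** We use a Gaussian prior, as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002).

**Lemma 5.** *For all $k,d,n$ and $\eta>0$, there is a random matrix $G\in\mathbb R^{k\times d}$ such that, for every $W$ and all $x_1,\dots,x_n$ in the unit ball,*
$$
\mathbb P\Big(\max_i\|Gx_i-Wx_i\|\le\eta\Big)\ge\tfrac12\exp\big(-\|W\|_F^2(k+2\ln(2n))/\eta^2\big).
$$

**Step (III): Chaining.**

**Lemma 6.** *Consider a fixed or sequential sample of size $n$. Let $\eta_0\ge\dots\ge\eta_J$ and $0\le H_1\le\dots\le H_J$. Suppose all functions of a class are uniformly within $\eta_0$ of one function $c_0$. Suppose also that there are random functions $c_1,\dots,c_J$ such that, for every $h$ in the class and every realization of the sample, $c_j$ is within $\eta_j$ of $h$ on the sample with probability at least $e^{-H_j}$. Then the Rademacher complexity on this sample is at most*
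$$
\eta_J+C\sum_{j=1}^J\eta_{j-1}\sqrt{(H_j+\ln(2nJ))/n}.
$$

An ordinary cover is the special case in which $c_j$ is uniform on a finite set.

### 2.3 Main Challenges in Adversarial Settings

**Challenge (I).** There are no layers to induct on. We only know how the class behaves on small fixed samples, whereas the adversary inspects a whole ball.

**Challenge (II).** Even if each function depends on few directions, those directions vary with the function. For $p\ne2$, so does the shape of the perturbation set along them.

## 3 Covering Numbers of Adversarial Function Classes

From here through Section 4.2, we rescale so that $\tilde B=1$ and write $r_k=\mathcal R_k(\mathcal H^+;3)$.

### 3.1 Fractional Uniform Covering Number

**Definition 7.** The *fractional uniform covering number* $\mathcal{UN}^*_n(\mathcal G,\eta)$ is the infimum of the numbers $N$ for which there is a random function $c$ with the following property. For every $g\in\mathcal G$ and every sample $z_1,\dots,z_n$ with inputs of norm at most $B$,
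$$
\mathbb P\Big(\max_i|c(z_i)-g(z_i)|\le\eta\Big)\ge1/N .
$$

As in the uniform cover of Xiao et al. (2024), one object serves all samples. Allowing it to be random follows the probabilistic representations of Beimel et al. (2019). We apply the definition to the robust loss itself, so no adversarial example has to be chosen.

### 3.2 Outline of the Covering Number Bounds

**Step (I): A Linear Bottleneck.** This step resolves Challenge (I).

**Lemma 8.** *For every $h\in\mathcal H$ and $k\ge1$, there is $W\in\mathbb R^{k\times d}$ with $\|W\|_F^2\le2k$ such that, for all $x,x'$ in the unit ball and all $y$,*
$$
\|W(x-x')\|<1\quad\Longrightarrow\quad|h(x,y)-h(x',y)|\le2r_k .
$$

**Step (II): Decoding the Robust Loss.** A short list of rules recovers the robust loss from a rough picture of the perturbation set inside the bottleneck.

**Lemma 9.** *Let $0<\varrho\le1$ and $k'=\lceil200k\varrho^2\rceil$. Let $\mathcal Z$ be a nonempty finite set of pairs $(x,y)$ with $\|x\|\le1-\varrho$. There is a list of at most*
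$$
\exp\big(Ck(k'\ln(2k)+\ln|\mathcal Z|)\big)
$$
*functions, called decoders, with the following property. Each $h\in\mathcal H$ has a decoder $D_h$ and a matrix $W_h\in\mathbb R^{k'\times d}$ with $\|W_h\|_F^2\le2k$ such that*
$$
\Big|D_h(x,y,Z)-\sup_{\xi\in\Xi}h(x+\xi,y)\Big|\le Cr_k\ln(2k|\mathcal Z|)
$$
*whenever $(x,y)\in\mathcal Z$, the set $\Xi\ne\emptyset$ lies in the ball of radius $\varrho$, and $d_H(Z,W_h\Xi)\le1/5$.*

**Step (III): Images of the Perturbation Set.** This step resolves Challenge (II). It is proved in Appendix B.

**Lemma 10.** *Let $\Delta$ be an $\ell_p$ ball centered at zero and contained in the Euclidean unit ball. The family $\{W\Delta:W\in\mathbb R^{k\times d},\ \|W\|_F^2\le k\}$ has a $1/10$-cover in $d_H$ with entropy at most $Ck^2\ln^4(2k)$.*

**Theorem 11.** *Let $k\le n$.*

*(a) If $\tilde\varepsilon>0$, then on every sample of size $n$ the class $\tilde{\mathcal H}$ has a cover with radius $Cr_k\ln(2n)$ and entropy at most $Ck(1+k\tilde\varepsilon^2)\ln^4(2n)$.*

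*(b) If $\mathcal Y$ is finite, then $\ln\mathcal{UN}^*_n(\tilde{\mathcal H},C\lambda r_k)\le Ck^2\lambda^4$.*

*Proof.* (a) Apply Lemma 9 with $\mathcal Z$ equal to the sample, $\varrho=\tilde\varepsilon$ and $\Xi=\Delta$. We have $W_h\Delta=(\varrho W_h)(\Delta/\varrho)$ and $\|\varrho W_h\|_F^2\le k'$. Hence Lemma 10 covers these sets with entropy $Ck'^2\ln^4(2k')$. Take the functions $D(\cdot,\cdot,Z)$, where $D$ is a decoder and $Z$ lies in this cover. Since $k'\le200k$, their entropy is as claimed.

(b) Apply Lemma 9 with $\mathcal Z=\{0\}\times\mathcal Y$ and $\varrho=1$. Independently draw a uniform decoder $D$, a uniform member $Z$ of the cover in Lemma 10, and a matrix $G$ from Lemma 5 with $\eta=1/10$. Both lemmas are used with $k'=200k$ rows. Put
$$
c(x,y)=D(0,y,Gx+Z).
$$
With probability at least $\exp(-Ck^2\lambda^4)$, we have $D=D_h$, $d_H(Z,W_h\Delta)\le1/10$, and $\|Gx_i-W_hx_i\|\le1/10$ for all $i$. On this event, apply Lemma 9 with $\Xi=x_i+\Delta$. ∎

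At essentially the same radius, Lemma 4 gives ordinary covers of $\mathcal H$ with entropy $\tilde O(k)$. Part (b) says that independence from the data costs at most a square.

### 3.3 Proof of Lemma 8

Call a triple $(x,x',y)$ with $\|x\|,\|x'\|\le1$ *sensitive* if $h(x,y)-h(x',y)>2r_k$. Associate with it the vector $v=(x-x')/4$, so that $\|v\|\le1/2$. A finite list $I$ of sensitive triples, possibly with repetitions, is *admissible* if
$$
\Sigma_I=\sum_{i\in I}v_iv_i^\top\prec\mathrm{Id}.
$$

**Admissible lists have fewer than $k$ members.** Otherwise, take an admissible list with exactly $k$ members. Let $\mu_i=(x_i+x_i')/2$, and define
$$
z_i=(\sqrt3\,\mu_i,\sqrt6\,e_i)\in\mathbb R^d\times\mathbb R^k,
\qquad
T_\sigma(a,b)=\tfrac1{\sqrt3}\,a+\sqrt{\tfrac23}\sum_i\sigma_ib_iv_i .
$$
Then $\|z_i\|\le3$ and $T_\sigma T_\sigma^\top=\frac13\mathrm{Id}+\frac23\Sigma_I\preceq\mathrm{Id}$. Moreover, $T_\sigma z_i=\mu_i+2\sigma_iv_i$ equals $x_i$ when $\sigma_i=1$ and $x_i'$ when $\sigma_i=-1$. This gives the contradiction
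$$
r_k\ge\mathbb E\,\frac1k\sum_i\sigma_ih(T_\sigma z_i,y_i)=\frac1{2k}\sum_i\big(h(x_i,y_i)-h(x_i',y_i)\big)>r_k .
$$

**Choosing $W$.** The potential $\Phi(I)=4^{|I|}\det(\mathrm{Id}-\Sigma_I)$ is therefore bounded on admissible lists. Choose $I$ so that $\Phi(I)$ is at least half the supremum, and let $Q=(\mathrm{Id}-\Sigma_I)^{-1}$.

Removing member $i$ multiplies $\Phi$ by $(1+v_i^\top Qv_i)/4$. This factor is at most $2$, so $v_i^\top Qv_i\le7$. Thus $Q-\mathrm{Id}=Q\Sigma_I$ is positive semidefinite, with rank less than $k$ and trace at most $7k$.

Now take any sensitive triple, with vector $v$. If $v^\top Qv<1/2$, adding it keeps the list admissible and multiplies $\Phi$ by $4(1-v^\top Qv)>2$. This is impossible, so $v^\top(Q-\mathrm{Id})v\ge1/4$.

Choose $W$ with $W^\top W=(Q-\mathrm{Id})/4$. Then $\|W\|_F^2\le2k$, and every sensitive triple has $\|W(x-x')\|^2=4v^\top(Q-\mathrm{Id})v\ge1$. ∎

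### 3.4 Proof of Lemma 9

Take $W$ from Lemma 8. At most $k'$ of its singular values exceed $1/(10\varrho)$. Put these values in a diagonal matrix $\Gamma\in\mathbb R^{k'\times k'}$ and their right singular vectors in the columns of $V\in\mathbb R^{d\times k'}$, padding both with zeros. Set $W_h=\Gamma V^\top$. For $\|\xi\|\le\varrho$ and $u\in\mathbb R^{k'}$,

$$
\|W(\xi-Vu)\|\le\|W_h\xi-\Gamma u\|+\tfrac1{10}.\tag{2}
$$

Fix a $1/(10\sqrt{2k})$-net $\Omega$ of the ball of radius $\varrho$ in $\mathbb R^{k'}$, with $\ln|\Omega|\le Ck'\ln(2k)$. On $\mathcal Z\times\Omega$, define
$$
g_h(x,y,u)=h(x+Vu,y).
$$
This is a member of $\mathcal H^+$, with $T=[\mathrm{Id},V]/\sqrt2$, evaluated at the point $\sqrt2\,(x,u)$. That point has norm less than $3$ and does not depend on $h$.

Lemma 4 therefore covers the class $\{g_h\}$ with the radius and entropy claimed in Lemma 9. Let $\hat g$ be the approximant of $g_h$. Round the entries of $\Gamma$ to multiples of $1/10$ to obtain $\hat\Gamma$, which adds entropy $Ck'\ln(2k)$.

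Call $u\in\Omega$ *feasible* if $\operatorname{dist}(\hat\Gamma u,Z)\le4/10$. Define
$$
D_h(x,y,Z)=\max\{\hat g(x,y,u):u\text{ feasible}\},
$$
with value $0$ if no point is feasible. Suppose that $d_H(Z,W_h\Xi)\le1/5$.

- For $\xi\in\Xi$, the net point $u$ closest to $V^\top\xi$ has $\|W_h\xi-\Gamma u\|\le1/10$. It is feasible, and $\|W(\xi-Vu)\|<1$ by (2).
- A feasible $u$ has $\operatorname{dist}(\Gamma u,W_h\Xi)\le7/10$. By (2), some $\xi\in\Xi$ has $\|W(\xi-Vu)\|<1$.

In both cases $x+\xi$ and $x+Vu$ lie in the unit ball. Lemma 8 then gives $|h(x+\xi,y)-g_h(x,y,u)|\le2r_k$. The first case bounds $D_h$ from below, and the second bounds it from above. ∎

## 4 Robust, Online and Private Generalization

For a given $m\le n$, let $J=\max\{1,\lceil\log_2m\rceil\}$ and $k_j=\min\{2^j,m\}$ for $0\le j\le J$. By (1), the radius in Theorem 11 at level $k_j$ is at most

$$
\eta_j=C\lambda\,r_m\sqrt{m/k_j},\tag{3}
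$$

where $\lambda$ stands for $\ln(2n)$ when part (a) is used. Any two members of $\mathcal H$ differ by at most $2r_1\le\eta_0$ on the unit ball. Hence so do any two members of $\tilde{\mathcal H}$ on the ball of radius $B$.

### 4.1 Proofs of Theorems 1 and 2(a)

Theorem 1 is immediate for $\tilde\varepsilon=0$. Otherwise, its choice of $m$ satisfies $m(1+m\tilde\varepsilon^2)\le5n$. Apply Lemma 6 to the covers of Theorem 11(a), with $H_j=Ck_j(1+m\tilde\varepsilon^2)\lambda^4$. Each of the $J\le C\lambda$ terms in the sum is at most
$$
C\lambda^3r_m\sqrt{m(1+m\tilde\varepsilon^2)/n}\le C\lambda^3r_m ,
$$
and $\eta_J=C\lambda r_m$. This proves Theorem 1.

For Theorem 2(a), take $m=\lceil\sqrt n\rceil$ and use Theorem 11(b), with $H_j=Ck_j^2\lambda^4$. Each term is at most $C\lambda^3r_m\sqrt{mk_j/n}\le C\lambda^3r_m$. ∎

### 4.2 Proof of Theorem 2(b)

Take $\Delta=\{0\}$ and $m=\lceil\sqrt{\alpha n}\rceil$, so that $m^2\le4\alpha n$.

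**A cover by predictors.** When $\Xi$ is a single point, the proof of Lemma 9 shows that every feasible $u$ gives the correct value, up to the stated error. In Theorem 11(b) we may therefore use the first feasible point $u(x)$ in place of the maximum, or a default point if none is feasible. This point does not depend on $y$.

Since $\hat g$ belongs to the class $\{g_h\}$, the random function becomes the loss of a random predictor of the form $x\mapsto f'(V'u(x))$, with $f'\in\mathcal F$. On the good event, it is accurate at $x_1,\dots,x_n$ for all labels at once.

**A tree.** Without looking at the data, draw a set $\mathcal C_j$ of $\lceil e^{H_j}\ln(2nJ)\rceil$ independent predictors at each level $j\ge1$, where $H_j=Ck_j^2\lambda^4$. Place any member of $\mathcal F$ at the root.

A node $F$ at depth $j-1$ has one child for each $c\in\mathcal C_j$. This child predicts $c(x)$ if
$$
\max_y|\ell(c(x),y)-\ell(F(x),y)|\le2\eta_{j-1},
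$$
and predicts $F(x)$ otherwise. By (3), the loss of every leaf below $F$ is everywhere within $C\eta_{j-1}$ of the loss of $F$.

**The learner.** The learner walks from the root to a leaf. At a node $F$ of depth $j-1$, it scores each child by the least empirical risk of a leaf in that child's subtree, minus the empirical risk of $F$. Replacing one example changes each score by at most $b_j=C\eta_{j-1}/n$.

The learner picks a child with probability proportional to $\exp(-\alpha\cdot\text{score}/(2Jb_j))$. This is the exponential mechanism of McSherry and Talwar (2007). Each step is $(\alpha/J)$-private, so the walk is $\alpha$-private.

**The risk.** There are three sources of error.

1. *Selection.* At step $j$, the expected score exceeds the least score by at most $(2Jb_j/\alpha)\ln|\mathcal C_j|$. In expectation, the output's empirical risk therefore exceeds that of the best leaf by at most
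$$
C\lambda^6r_m\sum_j\frac{\sqrt m\,k_j^{3/2}}{\alpha n}\le C\lambda^6r_m .
$$

2. *Approximation.* Fix $f\in\mathcal F$ and the sample. With probability at least $1-1/(2n)$, every $\mathcal C_j$ contains a predictor whose loss is within $\eta_j$ of that of $f$ on $\{x_i\}\times\mathcal Y$. Along the corresponding path, each child uses its new predictor at every $x_i$. The resulting leaf is within $\eta_J$ of $f$ in empirical risk. On the complementary event, every leaf is still within $C\eta_0\le C\lambda\sqrt m\,r_m$. The expected error is at most $C\lambda r_m$.

3. *Generalization.* The loss of a leaf is the loss of the root plus $J$ increments. The $j$th increment is bounded by $2\eta_{j-1}$ and is one of at most $\exp(Ck_j^2\lambda^4)$ functions. By Hoeffding's inequality, the expected maximum over leaves of risk minus empirical risk is at most $C\sum_j\eta_{j-1}k_j\lambda^2/\sqrt n\le C\lambda^4r_m$.

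Adding the three errors proves the claim. ∎

### 4.3 Comparison with Existing Bounds

For losses in $[0,1]$, the robust generalization gap is at most $2\mathcal R_n(\tilde{\mathcal H};B)+3\sqrt{\ln(2/\delta)/(2n)}$ with probability $1-\delta$ (Yin et al., 2019). Theorem 1 turns every standard bound of the form $\mathcal R_j(\mathcal H^+;R)\le AR/\sqrt j$ into

$$
\mathcal R_n(\tilde{\mathcal H};B)\le\tilde O\bigg(\frac{A\tilde B}{\sqrt n}+\frac{A\sqrt{\tilde B\tilde\varepsilon}}{n^{1/4}}\bigg).\tag{4}
$$

This applies, for example, to the following bounds:

- the Frobenius-norm bound of Golowich et al. (2018);
- the $(2,1)$-norm bound of Bartlett et al. (2017), with zero reference matrices;
- the spectral-norm bound for smooth activations of Vardi et al. (2022, Theorem 4).

A factor $\ln d$ in a standard bound is harmless, because $j$ points span at most $j$ dimensions. Theorem 3(a) shows that the second term of (4) is necessary in general.

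Compared with Mustafa et al. (2022), Theorem 1 needs no Lipschitz constant, and dimension enters only through the magnitude $\tilde\varepsilon$. It does not supersede the bound of Xiao et al. (2024) for their entrywise $\ell_1$ class, which has rate $n^{-1/2}$ and allows arbitrary perturbation sets.

**The Hypotheses Are Needed.** Let the vectors $e_i$ for $i\in[n]$ and $e_S$ for $S\subseteq[n]$ be jointly orthonormal.

First, $\mathcal H^+$ cannot be replaced by $\mathcal H$. In the spirit of Montasser et al. (2019), let $h_S(x)=\max_{i\in S}(\frac12-\|x-e_i-e_S\|)_+$, with $h_\emptyset=0$. These functions have disjoint supports, so $\mathcal R_j\le1/(2\sqrt j)$. Yet under the $\ell_2$ attack of radius one, $\tilde h_S(e_i)=\frac12\mathbf 1\{i\in S\}$.

Second, arbitrary perturbation sets cannot be allowed. If $\mathcal B(e_i)=\{e_i\}\cup\{e_i+e_S:S\ni i\}$, then the linear function $\langle e_S,\cdot\rangle$ has robust value $\mathbf 1\{i\in S\}$ at $e_i$.

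## 5 Lower Bounds

Both constructions place bumps at exponentially many random locations. An adversary or an adaptive sample can reach any of them. A fixed sample can reach few, even with the help of a linear layer.

**Lemma 12.** *Let $A$ be a finite set with $|A|\ge2$, and let $R\ge1$. Put $\kappa=\lceil2^{13}\ln|A|\rceil$ and $s=\lceil64\kappa R^2\rceil$. Draw $(w_a)_{a\in A}$ independently and uniformly from $\{\pm\kappa^{-1/2}\}^\kappa$. With probability at least $0.9$, the following holds.*

*For every $j$ and all $x_1,\dots,x_j\in\ell_2$ of norm at most $R$, there is $A_0\subseteq A$ with $|A_0|\le sj^2$ such that, for every $T:\ell_2\to\mathbb R^\kappa$ with $\|T\|\le1$, fewer than $s$ indices $a\notin A_0$ satisfy $\min_i\|Tx_i-w_a\|<1/2$.*

**Lemma 13.** *Suppose the conclusion of Lemma 12 holds. Let $p_a=(v_a,w_a)$ be points of norm at most $6$ in dimension at most $3\kappa$. Let $\mathcal A$ be a family of nonempty subsets of $A$ that has at most $(|A_0|+1)^\kappa$ traces on each $A_0\subseteq A$. Let $\mathcal G$ consist of the functions*
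$$
g_{S,T}(x)=\Big(\tfrac12-\min_{a\in S}\|Tx-p_a\|\Big)_+,\qquad S\in\mathcal A,\ \|T\|\le1 .
$$
*Then $\mathcal R_j(\mathcal G;R)\le C\ln^{5/2}(2j\kappa R)\,R\sqrt{\kappa/j}$ for all $j$.*

Both lemmas are proved in Appendix C.

### 5.1 Proof of Theorem 3(a)

Rescale so that $\tilde\varepsilon=2$ and $B=2\beta$, where $C\le\beta\le\sqrt n$. For a small constant $c_0$, set
$$
k=\lceil\sqrt n/\beta\rceil,\qquad M=\lfloor c_0k\beta^2\rfloor,\qquad R=3\tilde B .
$$
We take $C$ large enough in terms of $c_0$. Then $M\ge2$ and $c_0n/2\le Mk\le n$.

**The class.** Let
$$
A=\{(t,z,b)\in[M]\times\{\pm1\}^k\times[k]:z_b=1\},
$$
so that $k\le\kappa\le Ck\ln n$. Draw the $w_a$ as in Lemma 12. Independently, draw vectors $u_{t,z}$ from the same distribution. For $a=(t,z,b)$, put
$$
p_a=(4u_{t,z},\ 4e_b,\ w_a).
$$
Let $\mathcal H$ consist of the functions $g_{A,T}$ on $\mathbb R^d=\mathbb R^M\times\mathbb R^k\times\mathbb R^{\nu\kappa}$, where $\nu=M+k$. Since $\kappa R^2\le Cm\ln n$, Lemma 13 with $\mathcal A=\{A\}$ gives the claimed bound for $\mathcal H^+$.

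**Fixing the random vectors.** View a sign array $\sigma\in\{\pm1\}^{M\times k}$ as a list of rows $z_1,\dots,z_M$. Let $U_\sigma$ be the matrix with columns $u_{t,z_t}$. For fixed $\sigma$, it has independent entries $\pm\kappa^{-1/2}$, so
$$
\mathbb E\|U_\sigma\|\le C(1+\sqrt{M/\kappa})\le\beta/400 .
$$
Call $\sigma$ *good* if $\|U_\sigma\|\le\beta/4$. Two applications of Markov's inequality show that, with probability at least $0.96$, at least three quarters of the arrays are good. By Hoeffding's inequality, with probability at least $0.9$ the vectors $u_{t,z}$ are pairwise at distance at least $1$. Fix a realization with these two properties and that of Lemma 12.

**The attack.** Use the $Mk$ points $x_{t,b}=(\beta e_t,4e_b,0)$, which have norm at most $B$. Let $\iota:\mathbb R^\kappa\to\mathbb R^{\nu\kappa}$ be the isometry $w\mapsto(w,\dots,w)/\sqrt\nu$. For good $\sigma$, the map
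$$
T_\sigma=\operatorname{diag}(4U_\sigma/\beta,\ \mathrm{Id},\ \iota^\top)
$$
has norm at most one and sends $x_{t,b}$ to $(4u_{t,z_t},4e_b,0)$.

- Suppose $\sigma_{t,b}=1$. Then $a=(t,z_t,b)$ lies in $A$. Since $d\le2\nu\kappa$, the perturbation $(0,0,\iota w_a)$ has entries at most $2/\sqrt d$, so it belongs to $\Delta$ for every $p\ge2$. It moves the image to $p_a$, and the robust value is $1/2$.
- Suppose $\sigma_{t,b}=-1$. Then every $p_a$ is at distance at least $4$ from the image. An attack moves the image by at most $2$, so the robust value is $0$.

For the remaining arrays, take $T=0$, which gives the zero function. Hence $\mathcal R_{Mk}(\tilde{\mathcal H};B)\ge\frac12(\frac12-\frac14)$. By (1), $\mathcal R_n(\tilde{\mathcal H};B)\ge c$. ∎

### 5.2 Proof of Theorem 3(b)

Take $A=[k]\times[2^k]$, $R=3$ and $p_a=w_a$, so that $k\le\kappa\le Ck$. Fix a realization that satisfies Lemma 12 and whose points are pairwise at distance at least $1$.

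For $\theta\in[2^k]^k$, let $S_\theta=\{(t,i):i\le\theta_t\}$. These sets have at most $(|A_0|+1)^k$ traces on any $A_0$. Take the predictors $f=2g_{S_\theta,T}$ on $\mathbb R^\kappa$. For $y\in\{0,1\}$, the absolute loss is either $f$ or $1-f$, so Lemma 13 gives the standard bound.

With $T=\mathrm{Id}$, we have $f(w_{t,i})=\mathbf 1\{i\le\theta_t\}$. Running binary search for $\theta_1,\dots,\theta_k$ in turn makes $k^2$ adaptive queries, and every sequence of answers occurs for some $\theta$. Use $\mathbf 1\{\sigma_i=1\}$ as the $i$th answer and $0$ as the label. This gives $\mathcal R_n^{\rm seq}\ge1/2$ for $n\le k^2$.

For privacy, let $\mathcal D_\sigma$ be uniform on the $k^2$ queries along the path $\sigma$, labelled by their answers. Some predictor in the class has zero risk on $\mathcal D_\sigma$.

Suppose an $\alpha$-private learner has expected risk at most $1/8$ on every $\mathcal D_\sigma$. Let $\pi$ be its output distribution on one fixed dataset. By Markov's inequality and $n$ applications of privacy, for every $\sigma$,
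$$
\pi\{f:\text{the risk of }f\text{ on }\mathcal D_\sigma\text{ is at most }1/4\}\ge\tfrac12e^{-\alpha n}.
$$

Now fix a $[0,1]$-valued $f$ and let $\sigma$ be random. Each successive loss has conditional mean $1/2$. By the Azuma–Hoeffding inequality, the risk is at most $1/4$ with probability at most $e^{-k^2/8}$. Averaging over $\sigma$ gives $\frac12e^{-\alpha n}\le e^{-k^2/8}$, so $\alpha n\ge k^2/8-1$. ∎

## 6 Related Work

**Robust Generalization.** The closest works are Xiao et al. (2024), who introduced uniform covers for this problem, and Mustafa et al. (2022). Lemma 9 uses the latter's idea of extending the sample by a net of perturbations, but does so inside the bottleneck. Sup-norm covers of specific architectures also control ARC (Deng et al., 2026).

**Online and Private Learning.** Sequential bounds for particular network classes appear in Rakhlin et al. (2015). Bassily et al. (2022) give dimension-free private margin bounds for linear, kernel and network classes. Pure private learning is characterized by probabilistic representations (Beimel et al., 2019). The last argument in Section 5.2 is an instance of the Littlestone-dimension lower bound of Feldman and Xiao (2015). Theorem 2(b) concerns the standard risk only, since requiring privacy and robustness together brings back the dimension even for halfspaces (Ghazi et al., 2021).

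**Techniques.** Lemma 8 is a nonlinear relative of Pietsch's (1967) domination theorem, and its potential resembles the barrier of Batson et al. (2012). Magen and Shamir (2023) truncate a first layer that is assumed to have small Frobenius norm. Here the existence of such a layer is deduced from the Rademacher complexity. They also store labels in the columns of the first layer, as we do in Section 5.1. Having the adversary supply a certificate for one row of a table is inspired by Merlin–Arthur protocols for indexing (Chakrabarti et al., 2009).

## 7 Conclusion

Behind a linear first layer, dimension-free standard generalization implies robust, online and private generalization. Up to logarithms, the worst-case price is exactly a square in the sample complexity.

The results concern worst-case samples, and the private learner is not efficient. We have not shown that Theorem 1 is sharp for $p<2$. If the first layer has shared weights or is tied to a nonzero reference matrix, $\mathcal H^+$ may be much richer than $\mathcal H$. A comparison adapted to those constraints remains open.

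## Appendix A. Proofs of the Standard Tools

### A.1 Proof of Lemma 4

We follow the splitting argument of Rudelson and Vershynin (2006). At each point, the class has oscillation at most $2kr$, because $\mathcal R_1\le k\mathcal R_k$ by Jensen's inequality. We may therefore assume $r>0$. Quantize each function as
$$
\bar g(\omega)=\Big\lfloor\frac{g(\omega)-\inf_{g'\in\mathcal G}g'(\omega)}{2r}\Big\rfloor\in\{0,\dots,k\}.
$$

Let $I$ be a set of points and $\theta\in\mathbb Z^I$. A set $P$ of quantized functions *shatters* $(I,\theta)$ if the differences $\bar g-\theta$, for $\bar g\in P$, realize every strict sign pattern on $I$. Shattering $k$ points would make the Rademacher complexity exceed $r$. Hence the number $N(P)$ of shattered pairs, including the empty pair, is at most $(1+kM)^k$.

**Claim.** *Let $J\ge1$. If $1\le|P|\le2^{2^J}$ and the members of $P$ are pairwise at sup-distance at least $2J+2$, then $N(P)\ge\sqrt{|P|}$.*

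We use induction on $|P|$, the case $|P|=1$ being clear. Choose a point $\omega$ where two members differ by at least $2J+2$. Let $\mu$ be an integer median of the values there. By symmetry, assume that some value exceeds $\mu+J$.

Let $q_i$ be the fraction of values that exceed $\mu+i$. Then $q_0\le1/2$ and $q_J\ge2^{-2^J}$, so $q_{i+1}\ge q_i^2$ for some $i<J$. Put $t=\mu+i+1$. Let $P_+$ and $P_-$ be the members whose value at $\omega$ is above $t$ and below $t$, respectively. Both sets are nonempty.

A pair shattered by both $P_+$ and $P_-$ cannot involve $\omega$. Adding $(\omega,t)$ to it gives a pair shattered by $P$ and by neither part. Therefore
$$
N(P)\ge N(P_+)+N(P_-)\ge\sqrt{|P|}\,\big(q_i+\sqrt{1-q_i}\big)\ge\sqrt{|P|},
$$
which proves the claim.

Take the least $J\ge1$ with $2^{2^J}>(1+kM)^{2k}$. By the claim, no $(2J+2)$-separated set has $(1+kM)^{2k}+1$ members. A maximal separated set thus gives a cover of $\mathcal G$ with the stated entropy and radius $2r(2J+2)$. ∎

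### A.2 Proof of Lemma 5

Let $G$ have independent $N(0,\tau^2)$ entries, where $\tau=\eta/(\sqrt k+\sqrt{2\ln(2n)})$. By Gaussian concentration, the symmetric set $E=\{X:\max_i\|Xx_i\|\le\eta\}$ contains $G$ with probability at least $1/2$. A change of density gives
$$
\mathbb P(G-W\in E)=e^{-\|W\|_F^2/(2\tau^2)}\,\mathbb E\big[\mathbf 1_E(G)\cosh(\langle G,W\rangle/\tau^2)\big]\ge\tfrac12e^{-\|W\|_F^2/(2\tau^2)}. \qquad∎
$$

### A.3 Proof of Lemma 6

Subtracting $c_0$ does not change the complexity. For each $\sigma$, fix a function $h_\sigma$ that attains the supremum up to an arbitrarily small error.

Independently of $\sigma$, draw a set $\mathcal C_j$ of $\lceil e^{H_j}\ln(2nJ)\rceil$ independent copies of $c_j$, and put $\mathcal C_0=\{c_0\}$. For each $\sigma$, with probability at least $1-1/(2n)$, every $\mathcal C_j$ has a member within $\eta_j$ of $h_\sigma$ on the realized sample. The exceptional event contributes at most $\eta_0/n$.

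Outside that event, $h_\sigma-c_0$ is within $\eta_J$, on the sample, of a sum of $J$ increments. The $j$th increment is a member of $\mathcal C_j$ minus a member of $\mathcal C_{j-1}$, clipped to $[-2\eta_{j-1},2\eta_{j-1}]$.

Given the sets $\mathcal C_j$, the Rademacher sum of each possible increment is a martingale with bounded differences. Apply the Azuma–Hoeffding maximal inequality at each level, including the zero function in the maximum, and add the results. ∎

## Appendix B. Proof of Lemma 10

For compact convex sets, $d_H$ is the largest difference of their support functions on the unit sphere. Let $q$ be the exponent conjugate to $p$.

We approximate $W\Delta$ within $1/20$ by the image of a unit cube or unit $\ell_p$ ball under a matrix with $O(k\ln^3(2k))$ columns and entries $O(\sqrt k)$. Rounding each entry to $O(\ln(2k))$ bits then adds error at most $1/20$ and gives the claimed entropy.

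**Case $p\ge2$.** We use the empirical method for zonoids (Bourgain et al., 1989). The support function of $\Delta$ can be written as $\xi\mapsto\mathbb E|\langle\zeta,\xi\rangle|$. For $q>1$, take $\zeta$ with independent symmetric $q$-stable coordinates. For $q=1$, take a multiple of a uniformly random basis vector.

This support function is at most $\|\xi\|$. So, with $\gamma$ a standard Gaussian vector,
$$
a:=\mathbb E\|W\zeta\|=\sqrt{\pi/2}\ \mathbb E|\langle\zeta,W^\top\gamma\rangle|\le\sqrt{\pi k/2}.
$$
After reweighting by $\|W\zeta\|$, the support function of $W\Delta$ is $a\,\mathbb E|\langle\theta,u\rangle|$ for a random unit vector $\theta$. For independent copies $\theta_1,\dots,\theta_N$, symmetrization and contraction give
$$
\mathbb E\sup_{\|u\|\le1}\Big|\frac aN\sum_{l=1}^N|\langle\theta_l,u\rangle|-a\,\mathbb E|\langle\theta,u\rangle|\Big|\le\frac{4a}{\sqrt N}.
$$
Thus a sum of $N=Ck$ segments suffices.

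**Case $p<2$.** Absorb the radius, which is at most one, into $W$. The support function is then $\|W^\top u\|_q$.

Put $\tau=c/\ln^{3/2}(2k)$ and $N=k/\tau^2$. Keep all columns $w_j$ with $\|w_j\|>\tau$. There are at most $N$ of them. If $p=1$, deleting the other columns changes the support function by at most $\tau$, and we are done.

For $1<p<2$, we sample the remaining nonzero columns, in the manner of Guédon and Rudelson (2007). Let $\hat w_j=w_j/\|w_j\|$. Let $b_j$ be independent Bernoulli variables with means $\pi_j=(\|w_j\|/\tau)^q$, so that $\sum_j\pi_j\le N$. Replace $w_j$ by $\tau b_j\hat w_j$. Define
$$
\phi_j(u)=|\langle\hat w_j,u\rangle|^{q/2},\qquad S_b(u)=\Big(\sum_jb_j\phi_j(u)^2\Big)^{1/2},
$$
and define $S_\pi$ in the same way. The replacement changes the $\ell_q$-norm of this part of $W^\top u$ from $\tau S_\pi^{2/q}$ to $\tau S_b^{2/q}$.

*Symmetrization.* Let $b'$ be an independent copy of $b$. With probability at least $0.98$, we have $\sum_j(b_j+b_j')\le100N$. Condition on such a value of $b+b'$. On $U=\{j:b_j\ne b_j'\}$, the differences $b_j-b_j'$ are independent uniform signs.

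*Chaining.* For $l\ge1$, the vectors $(\langle\hat w_j,u\rangle)_{j\in U}$ with $\|u\|\le1$ have a $2^{-l}$-cover with entropy $C4^l\ln N$. This follows from Lemma 5 with one row, since disjoint balls have total probability at most one.

Let $c^l$ be the approximant for $u$. Put $\phi^l_j=(|c^l_j|-2^{-l})_+^{q/2}$ and $\phi^0=0$. Then $0\le\phi_j-\phi_j^l\le q2^{-l}$. Hence the increments $\psi^l_j=(\phi^l_j)^2-(\phi_j^{l-1})^2$ satisfy $|\psi_j^l|\le4q2^{-l}\phi_j$.

Apply Hoeffding's inequality with a union bound over levels and pairs of approximants. With probability at least $0.99$, for all $l$ and $u$,
$$
\Big|\sum_{j\in U}(b_j-b_j')\psi_j^l\Big|\le C2^l\sqrt{\ln N}\,\|\psi^l\|\le Cq\sqrt{\ln N}\,(S_b+S_{b'}).
$$
Sum over $l\le\lceil\log_2N\rceil$. By Cauchy–Schwarz, the remainder is at most $20q(S_b+S_{b'})$. Dividing the resulting bound on $|S_b^2-S_{b'}^2|$ by $S_b+S_{b'}$ gives
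$$
\sup_{\|u\|\le1}|S_b(u)-S_{b'}(u)|\le Cq\ln^{3/2}N .
$$

*Removing the copy.* This estimate and the size bound hold together with probability at least $0.97$. Fix $b$ for which they hold with probability at least $0.97$ over $b'$.

For each $u$, we have $\operatorname{Var}(S_{b'}^2)\le S_\pi^2$. By Chebyshev's inequality, $|S_{b'}-S_\pi|\le2$ with probability at least $3/4$. The two events intersect, so $|S_b-S_\pi|\le Cq\ln^{3/2}N$ for every $u$.

The support function therefore changes by at most
$$
\tau\,(Cq\ln^{3/2}N)^{2/q}\le C\tau\ln^{3/2}N\le1/20,
$$
provided $c$ is small enough. At most $101N=O(k\ln^3(2k))$ nonzero columns remain. ∎

## Appendix C. Proofs of the Lemmas for the Lower Bounds

### C.1 Proof of Lemma 12

If $j>|A|$, take $A_0=A$. Otherwise, assume that the points lie in $\mathbb R^j$. Round each $x_i$ to a point $\hat x_i$ in a fixed $1/4$-net of the ball of radius $R$. There are at most $(9R)^{j^2}$ rounded configurations.

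Fix a configuration. A *tuple* consists of distinct indices $a_1,\dots,a_s\in A$ and arbitrary indices $i_1,\dots,i_s\in[j]$. Its value is
$$
F=\sup\Big\{\sum_{l=1}^s\langle w_{a_l},T\hat x_{i_l}\rangle:\ \|T\|\le1,\ \max_l\|T\hat x_{i_l}\|\le2\Big\}.
$$
Since $\|T\|_F\le\sqrt\kappa$, we have
$$
\mathbb EF\le\sqrt\kappa\ \mathbb E\Big\|\sum_lw_{a_l}\hat x_{i_l}^\top\Big\|_F\le R\sqrt{\kappa s}\le s/8 .
$$

As a function of the $s\kappa$ underlying signs, $F$ is convex and $2\sqrt{s/\kappa}$-Lipschitz. A convex $L$-Lipschitz function of independent signs exceeds its mean by more than $t$ with probability at most $e^{-t^2/(8L^2)}$ (Boucheron et al., 2013, Theorem 6.10). Therefore $\mathbb P(F>s/4)\le e^{-\kappa s/2048}$.

There are at most $|A|^{2s}\le e^{\kappa s/4096}$ tuples. Tuples that use disjoint subsets of $A$ have independent values. Hence the probability that, for some $j$, some configuration has $j^2$ such disjoint tuples of value above $s/4$ is at most
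$$
\sum_{j\ge1}\big(9R\,e^{-\kappa s/4096}\big)^{j^2}<0.1 .
$$

Suppose this does not happen. Start with $A_0=\emptyset$. While some $T$ brings sample points within distance less than $1/2$ of $s$ vectors $w_a$ with $a\notin A_0$, add those $s$ indices to $A_0$.

After rounding, these distances are below $3/4$. The corresponding inner products then exceed $1/4$, and the images have norm at most $2$. So each round produces a new disjoint tuple of value above $s/4$. The process therefore stops in fewer than $j^2$ rounds. ∎

### C.2 Proof of Lemma 13

We may assume $j>\kappa R^2$. Put $\Lambda=\ln(2j\kappa R)$. Fix a sample, and take $A_0$ from Lemma 12.

Given $S$ and $T$, let $a_1,a_2,\dots$ be the indices $a\in S\setminus A_0$ for which $\|Tx_i-p_a\|<1/2$ for some $i$. Lemma 12, applied to the last block of $T$, shows that there are fewer than $s$ of them. For each $a_l$, choose one such sample point $x_{i(l)}$.

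Let $E$ be the matrix with columns $Tx_{i(l)}-p_{a_l}$, padded with zeros to $s$ columns. Put $L=[RT,\mathrm{Id},E]$. Then $\|L\|_F^2\le C\kappa R^2$, and
$$
Tx_i-p_a=L\big(x_i/R,\,-p_a,\,0\big)\quad(a\in A_0),
\qquad
Tx_i-p_{a_l}=L\big((x_i-x_{i(l)})/R,\,0,\,e_l\big).
$$
The arguments of $L$ have norm at most $7$. They lie in a set $\Omega$ of size at most $2sj^3$ that depends only on the sample.

Suppose the trace $S\cap A_0$ and the list $(i(l))_l$ are specified. This takes entropy at most $C\kappa R^2\Lambda$. Each value $g_{S,T}(x_i)$ is then a fixed function of $(\|L\zeta\|)_{\zeta\in\Omega}$, and this function is $1$-Lipschitz in the sup-norm.

It remains to cover these norms. For a standard Gaussian vector $\gamma$,
$$
\|L\zeta\|=\sqrt{\pi/2}\ \mathbb E|\langle L^\top\gamma,\zeta\rangle|,\qquad\mathbb E\|L^\top\gamma\|\le\|L\|_F .
$$
So $\zeta\mapsto\|L\zeta\|$ is an average of functions $|\langle v,\zeta\rangle|$ with $\|v\|\le CR\sqrt\kappa$. By contraction, the class of these norms has Rademacher complexity at most $CR\sqrt{\kappa/k}$ on $k$ points.

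For every $k$ with $\kappa R^2\le k\le j$, Lemma 4 now gives a cover of $\mathcal G$ on the sample with radius $C\Lambda R\sqrt{\kappa/k}$ and entropy $Ck\Lambda$. Apply Lemma 6, starting from the zero function and doubling $k$ from $\lceil\kappa R^2\rceil$ up to $j$. There are $O(\Lambda)$ levels, and each contributes at most $C\Lambda^{3/2}R\sqrt{\kappa/j}$. ∎
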